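\documentclass{llncs}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\SI}{\textsc{SwapInsert}}

\begin{document}

\title{An Optimal High-Probability Reduction of Ranking to Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ailon and Mohri showed that QuickSort turns a pairwise classifier with regret
$r$ into a bipartite ranking with expected regret at most $r$, using
$O(n\log n)$ calls in expectation. They suggested that a concentration
inequality might follow. For QuickSort this fails in general: at arbitrarily
large $n$, its regret can be $2r$ with probability $1/3$, with $r$ bounded away
from zero.

This paper gives a new reduction. Its expected regret on any set of $n$ items
is exactly the classifier's regret $r$ on that set, and with probability at
least $1-2e^{-x}$ its regret is at most $r+O(\sqrt{rx/n}+x/n)$. No assumption
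is made on the classifier. The reduction makes $O(n\log n)$ calls on every
run, and it works online with $O(\log n)$ calls per arriving item.

We also prove that the deviation $\sqrt{rx/n}$ is optimal up to constants, even
for reductions that read all pairwise predictions. Thus one algorithm is
optimal in its mean, in the order of its fluctuations, and in the order of its
number of calls.
\end{abstract}

\section{Introduction}

Search engines and recommendation systems often order items with the help of a
classifier trained to compare two items at a time. In this
\emph{preference-based setting}, introduced by Cohen, Schapire, and Singer
\cite{CSS}, a first stage learns a preference function $h$ and a second stage
uses $h$ to rank a set $V$ of $n$ items. The predictions of $h$ may contain
cycles. The second stage has to resolve them with little loss of accuracy and
few calls to $h$.

For bipartite ranking, Balcan et al.\ \cite{Balcan} proved that sorting by the
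number of wins turns classification regret $r$ into ranking regret at most
$2r$. This takes $\binom n2$ calls. Ailon and Mohri \cite{AM,AM10} obtained
expected regret $r$ with $O(n\log n)$ expected calls by running randomized
QuickSort, building on its analysis by Ailon, Charikar, and Newman \cite{ACN}.
They also proved a factor $2$ for a wider family of weighted losses, and showed
that no deterministic reduction beats the factor $2$ in the bipartite case.

The gain from $2r$ to $r$ concerns the average over many runs, whereas a user
sees a single ranking. The conclusion of \cite{AM} proposes a concentration
inequality as the next step. We show in Section~\ref{sec:lower} that QuickSort
has no useful inequality of this kind for general $h$. On a simple instance of
arbitrarily large size, its area under the ROC curve (AUC) is $0$, $1/2$ or
$1$, each with probability $1/3$.

The high-probability results that we know of answer other questions. Maystre and
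Grossglauser \cite{MG} bound the number of comparisons of QuickSort on any
tournament, and its accuracy under a Bradley--Terry model. Geissmann et al.\
\cite{GLLP} sort under independent comparison faults. Ailon \cite{Ailon}
handles arbitrary $h$, but minimizes disagreement with $h$ itself rather than
the loss against an unknown ground truth.

We describe a reduction, \SI, that keeps the factor $1$ in expectation and is
concentrated for every $h$. The table compares the guarantees. Here $r$ is the
regret of $h$ on $V$, and the third column holds with probability at least
$1-2e^{-x}$.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{l|c|c|c}
 & mean & high probability & calls\\\hline
Sort by wins \cite{Balcan} & $2r$ & $2r$ & $\binom n2$\\
QuickSort \cite{AM} & $r$ & no better than $2r$ & $O(n\log n)$ expected\\
This paper & $r$ & $r+O(\sqrt{rx/n}+x/n)$ & $O(n\log n)$ always
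\end{tabular}
\end{center}

Corresponding bounds hold for the AUC and for graded relevance labels. A lower
bound shows that the term $\sqrt{rx/n}$ cannot be improved with any number of
calls. As a by-product, we obtain a second reduction that has both
expected-loss guarantees of \cite{AM}, including the factor $2$ for weighted
losses, with $O(n\log n)$ calls in the worst case.

The algorithm inserts the items one at a time by a randomized search. Such a
search ignores most predictions of $h$, which biases the ranks. We design the
search so that its bias is cancelled exactly by occasionally exchanging two
items that it has already probed. Each step then changes the number of
misranked pairs by $O(n)$, while one pivot of QuickSort can change it by
$\Omega(n^2)$.

Section~\ref{sec:prelim} sets up the notation. Section~\ref{sec:alg} presents
the algorithm and proves its guarantees. Section~\ref{sec:disc} discusses
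related techniques and the scope of the results, and Section~\ref{sec:lower}
contains the lower bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and Notation}

Fix a set $V$ of $n\ge2$ items. A \emph{preference function} $g$ assigns to
distinct $u,w\in V$ a value $g(u,w)\in[0,1]$, with $g(u,w)+g(w,u)=1$. The value
$1$ means that $u$ should be ahead of $w$. If all values are $0$ or $1$, then
$g$ is a \emph{tournament}, with an arc $u\to w$ when $g(u,w)=1$. A
\emph{ranking} is a bijection $\sigma\colon V\to\{1,\dots,n\}$. We identify it
with the tournament in which $u\to w$ when $\sigma(u)<\sigma(w)$. The
\emph{rank} of $u$ under $g$ is
\[
r_g(u)=1+\sum_{w\ne u}g(w,u),
\]
so that $r_\sigma=\sigma$. The ranks always sum to $n(n+1)/2$.

A \emph{reduction} calls a given preference function $h$ on pairs of its choice
and returns a ranking. It does not see the ground truth, which is independent
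of its random bits.

\subsection{Loss Functions}

A \emph{grading} is a function $f\colon V\to[0,1]$, where smaller values are
better. Placing $u$ ahead of $w$ costs $\ell(u,w)=\max\{f(u)-f(w),0\}$. The
unnormalized loss of a preference function or ranking $g$ is
\[
\Lambda_f(g)=\sum_{u\ne w}g(u,w)\,\ell(u,w).
\]
Since $\ell(u,w)=\max\{f(u),f(w)\}-f(w)$, we have
\begin{equation}\label{eq:linear}
\Lambda_f(g)=K_f-\sum_{u\in V}f(u)\,r_g(u),
\end{equation}
where $K_f$ does not depend on $g$.

The weighted losses of \cite{AM} are defined by a true ranking $\sigma^*$ and a
weight function $\omega\ge0$:
\[
L_\omega(g,\sigma^*)=\binom n2^{-1}\sum_{u\ne w}
g(u,w)\,\sigma^*(w,u)\,\omega(\sigma^*(u),\sigma^*(w)).
\]
The weight is \emph{admissible} if it is symmetric, obeys the triangle
inequality, and has $\omega(i,j)\le\omega(i,k)$ whenever $j$ lies between $i$
and $k$. Gradings correspond to the weights $\omega(i,j)=|s(i)-s(j)|$ with $s$
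nondecreasing and valued in $[0,1]$. General admissible weights are needed only
in Theorem~\ref{th:hybrid}.

\subsection{The Bipartite Case and Regret}

A bipartite ground truth is a grading $\tau\colon V\to\{0,1\}$, and the items
with $\tau(u)=0$ are called \emph{positive}. In this case $\Lambda_\tau(g)$
counts the negative--positive pairs that $g$ misranks. The loss used in
\cite{AM} is $L(g,\tau)=\Lambda_\tau(g)/\binom n2$. If there are $k$ positive
items, $0<k<n$, the loss used in \cite{Balcan} is
\[
L_{\rm AUC}(g,\tau)=\frac{\Lambda_\tau(g)}{k(n-k)},
\]
which for a ranking is $1-\mathrm{AUC}$.

When $\tau$ is random, the \emph{regret of $g$ on $V$} is
\[
R_V(g)=\E[L(g,\tau)\mid V]-\min_{\tilde g}\E[L(\tilde g,\tau)\mid V],
\]
where $\tilde g$ ranges over preference functions on $V$. We check in
Section~\ref{sec:regret} that a ranking attains this minimum. Hence $R_V$
serves both as classification regret and as ranking regret.

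\section{Algorithm for Ranking by Unbiased Insertion}\label{sec:alg}

\subsection{Description}

The algorithm works with a tournament $H$. For each pair, independently, it sets
$H(u,w)=1$ with probability $h(u,w)$, and $H(w,u)=1-H(u,w)$. A pair is rounded
only when it is first needed. If $h$ is binary, then $H=h$.

\SI\ takes the items in any fixed order and keeps a list of those seen so far.
To insert a new item $v$, it maintains a \emph{window} $W$ of consecutive list
items, initially the whole list. Items to the left of $W$ are \emph{ahead} of
$v$, and items to its right are \emph{behind} $v$. Each \emph{round} shrinks
the window. When the window is empty, $v$ is placed in the gap.

Write $b(u)=H(v,u)$, so that $b(u)=0$ recommends putting $u$ ahead and $b(u)=1$
recommends putting it behind. For the current round let $N=|W|$ and
$d=\lceil N/5\rceil$.

\subsubsection{Long round ($N\ge5$).}
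Split $W$ into consecutive blocks $B_1,\dots,B_5$, where $|B_3|=d$ and every
other block has size $d$ or $d-1$. This is possible because $5d-4\le N\le5d$,
and every block then has at least $\lfloor N/5\rfloor\ge1$ items.

Independently in each block, select at most one \emph{probe}, each item being
selected with probability $1/d$. Let $z_j$ be the value of $b$ at the probe of
$B_j$. If $B_j$ has no probe, use the default $z_j=0$ for $j\in\{1,2\}$ and
$z_j=1$ for $j\in\{4,5\}$. Now put
\begin{equation}\label{eq:rule}
\begin{array}{ll}
B_1\text{ ahead} & \text{if } 0\in\{z_3,z_4,z_5\},\\
B_2\text{ ahead} & \text{if } z_1=z_5=0,\\
B_3\text{ ahead} & \text{if } z_1=z_2=z_5=0,\\
B_3\text{ behind}\quad & \text{if } z_1=z_4=z_5=1,\\
B_4\text{ behind} & \text{if } z_1=z_5=1,\\
B_5\text{ behind} & \text{if } 1\in\{z_1,z_2,z_3\}.
\end{array}
\end{equation}
The other blocks form the new window. If a probe $p$ with $b(p)=1$ is put ahead
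and a probe $q$ with $b(q)=0$ is put behind, we call $(p,q)$ the
\emph{conflict} of the round.

\subsubsection{Short round ($1\le N\le4$, so $d=1$).}
Let $p$ and $q$ be the first and last items of $W$. If $b(p)=0$, put $p$ ahead.
Otherwise, if $b(q)=1$, put $q$ behind. In the remaining case $p\ne q$; put $p$
ahead and $q$ behind, and call $(p,q)$ the conflict.

\subsubsection{Exchange.}
Let $\delta(p,q)$ be the position of $q$ in the list minus that of $p$. A round
of either kind that has a conflict $(p,q)$ ends as follows. With probability
\[
\frac{d}{\delta(p,q)+1},
\]
the items $p$ and $q$ trade places in the list, so that $q$ is now ahead of $v$
and $p$ is behind.

Lemma~\ref{lem:rule} below shows that these instructions are well defined.

\subsection{Ranking Quality Guarantees}

Let $\sigma$ be the final list. The list held at any earlier time is the output
for the items seen so far, so the results apply to it as well.

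\begin{theorem}[Loss bounds]\label{th:main}
Let $h$ be any preference function and $f$ any grading, and put
$\Lambda=\Lambda_f(h)$. Then:
\begin{enumerate}
\item $\E[\sigma(u)]=r_h(u)$ for all $u\in V$, and
$\E[\Lambda_f(\sigma)]=\Lambda$;
\item $\Var[\Lambda_f(\sigma)]\le600\,n\Lambda$;
\item for every $x>0$, with probability at least $1-2e^{-x}$,
\[
|\Lambda_f(\sigma)-\Lambda|\le35\sqrt{n\Lambda x}+1202\,nx .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[AUC and regret bounds]\label{th:bip}
There is an absolute constant $C$ such that the following hold for all $h$ and
all $x>0$.
\begin{enumerate}
\item Let $\tau$ be a bipartite ground truth whose smaller class has $m\ge1$
items, and put $\lambda=L_{\rm AUC}(h,\tau)$. Then
$\E[L_{\rm AUC}(\sigma,\tau)]=\lambda$, and with probability at least
$1-2e^{-x}$,
\[
|L_{\rm AUC}(\sigma,\tau)-\lambda|\le C\bigl(\sqrt{\lambda x/m}+x/m\bigr).
\]
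\item Let $\tau$ have any distribution, and put $r=R_V(h)$. Then
$\E[R_V(\sigma)]=r$, and with probability at least $1-2e^{-x}$,
\[
|R_V(\sigma)-r|\le C\bigl(\sqrt{rx/n}+x/n\bigr).
\]
\end{enumerate}
\end{theorem}

We have not optimized the constants. To prove the theorems we first study a
single round.

\subsection{Analyzing a Round}

Throughout this subsection we condition on $H$ and on all earlier rounds. An
item $u\in W$ is \emph{overruled} if, before any exchange, the round puts it
ahead although $b(u)=1$, or behind although $b(u)=0$. The algorithm sees only a
few of the overruled items. The last part of the next lemma says that the
conflict is an unbiased sample of them.

\begin{lemma}\label{lem:rule}
Every round has the following properties.
\begin{enumerate}
\item The items put ahead form a prefix of $W$, and those put behind form a
suffix. Together they number at least $\max\{1,\lfloor N/5\rfloor\}$.
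\item There is at most one conflict $(p,q)$, and it satisfies
$d\le\delta(p,q)<N$.
\item Each pair is the conflict with probability at most $1/d^2$. Each item lies
in at most $3d$ pairs that can be the conflict.
\item For every $u\in W$,
\begin{equation}\label{eq:key}
\Pr[u\text{ is overruled}]=d\cdot\Pr[u\text{ belongs to the conflict}].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
All four claims are immediate for a short round. For a long round, let $c_j$ be
$0$, $1$ or $*$ according as $B_j$ is put ahead, put behind or kept. Call $j$
\emph{contradicted} if $c_j=1-z_j$. Rule (\ref{eq:rule}) gives the following
exhaustive table.
\begin{center}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{c|l|c|c}
$(z_1,z_5)$ & subcase & $(c_1,\dots,c_5)$ & contradicted\\\hline
$(0,1)$ & & $(0\text{ or }{*},*,*,*,1\text{ or }{*})$ & none\\
$(1,0)$ & & $(0,*,*,*,1)$ & $1,5$\\\hline
$(1,1)$ & $z_3=1,\ z_4=1$ & $(*,*,1,1,1)$ & none\\
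        & $z_3=0,\ z_4=1$ & $(0,*,1,1,1)$ & $1,3$\\
        & $z_4=0$ & $(0,*,*,1,1)$ & $1,4$\\\hline
$(0,0)$ & $z_2=0,\ z_3=0$ & $(0,0,0,*,*)$ & none\\
        & $z_2=0,\ z_3=1$ & $(0,0,0,*,1)$ & $3,5$\\
        & $z_2=1$ & $(0,0,*,*,1)$ & $2,5$
\end{tabular}
\end{center}
In the first row, $c_1=0$ if $z_3=0$ and $c_5=1$ if $z_3=1$. So at least one
block always leaves the window, and the first claim follows.

A default value is never contradicted, because $B_1,B_2$ are never put behind
and $B_4,B_5$ are never put ahead. Thus the contradicted indices correspond
exactly to the overruled probes. By the table, either there are no overruled
probes, or there are two and they form the conflict. In the latter case a whole
block, of size at least $d-1$, lies between them. This proves the second claim.
The third follows because the probes are independent and a conflict joins two
nonadjacent blocks.

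Finally, in (\ref{eq:rule}) the value $c_j$ does not depend on $z_j$. Hence, for
$u\in B_j$, the event that $u$ is overruled is independent of the event that
$u$ is the probe of $B_j$. The second event has probability $1/d$, and $u$
belongs to the conflict exactly when both occur. \qed
\end{proof}

We follow the progress of the algorithm through a tournament $T$ on all of $V$.
Two items of the list are ordered in $T$ as in the list. A list item outside
the window is ordered relative to $v$ according to its side. All other pairs
are ordered as in $H$. Initially $T=H$, and at the end $T=\sigma$. Placing $v$
in the gap and opening the window for the next item do not alter $T$, so $T$
changes only during rounds.

A round changes the ranks $r_T$ in two ways.
\begin{itemize}
\item[(a)] Overruling $u$ changes $r_T(u)$ by $-1$ if $b(u)=1$ and by $+1$ if
$b(u)=0$. It changes $r_T(v)$ by the opposite amount.
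\item[(b)] An exchange raises $r_T(p)$ by $\delta(p,q)+1$ and lowers $r_T(q)$ by
the same amount. The extra $1$ comes from changing sides of $v$. No other rank
changes, since every other list item keeps its position and side, and the
number of items ahead of $v$ stays the same.
\end{itemize}

\begin{lemma}\label{lem:mean}
In each round, the expected change of $r_T(u)$ is zero for every $u\in V$.
\end{lemma}

\begin{proof}
Let $u\in W$ have $b(u)=1$. It can belong to the conflict only in the role of
$p$. Given any such conflict, the exchange raises its rank by $d$ in
expectation. Its expected change is therefore
\[
-\Pr[u\text{ is overruled}]+d\cdot\Pr[u\text{ belongs to the conflict}],
\]
which is zero by (\ref{eq:key}). If $b(u)=0$, both signs are reversed. Ranks
outside $W\cup\{v\}$ do not change. The claim for $v$ follows because the sum
of all ranks is constant. \qed
\end{proof}

Now fix a grading $f$. Let
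\[
A_v=\sum_{u\text{ inserted before }v}
\bigl(H(v,u)\ell(v,u)+H(u,v)\ell(u,v)\bigr),
\]
so that $\sum_vA_v=\Lambda_f(H)$. Call a pair $(p,q)$ of items of $W$
\emph{wide} in the current round if $\delta(p,q)\ge d$.

\begin{lemma}\label{lem:var}
The change $\Delta$ of $\Lambda_f(T)$ in a round satisfies $|\Delta|\le2n$ and
\[
\E[\Delta^2]\le90\,dA_v+30\sum_{(p,q)\text{ wide}}\ell(p,q).
\]
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_a+\Delta_b$ for the contributions of (a) and (b). By
(\ref{eq:linear}), $\Delta_a$ is a sum of terms $\pm(f(u)-f(v))$, one for each
overruled item $u$. The term $\Delta_b$ equals $(\delta(p,q)+1)(f(q)-f(p))$ if
there is an exchange, and zero otherwise. Each contribution is at most $N$ in
absolute value, so $|\Delta|\le2n$.

Let $\rho=\ell(v,p)+\ell(p,q)+\ell(q,v)$ if the round has a conflict $(p,q)$,
and let $\rho=0$ otherwise. The quantity $\rho$ is the total descent of $f$
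around the cycle $v,p,q,v$. Any two of $f(v),f(p),f(q)$ therefore differ by at
most $\min\{\rho,1\}$, and their squared difference is at most $\rho$.

The Cauchy--Schwarz inequality, the bound $N\le5d$ and (\ref{eq:key}) give
\begin{align*}
\E[\Delta_a^2]
&\le5d\sum_{u\in W}(f(u)-f(v))^2\Pr[u\text{ is overruled}]\\
&=5d^2\sum_{u\in W}(f(u)-f(v))^2\Pr[u\text{ belongs to the conflict}]
\;\le\;10d^2\E[\rho].
\end{align*}
Given a conflict $(p,q)$, the expectation of $\Delta_b^2$ is
$d(\delta(p,q)+1)(f(p)-f(q))^2$, which is at most $5d^2\rho$. Consequently
\[
\E[\Delta^2]\le2\E[\Delta_a^2]+2\E[\Delta_b^2]\le30d^2\E[\rho].
\]

By Lemma~\ref{lem:rule}, $d^2\E[\rho]$ is at most the sum of
$\ell(v,p)+\ell(p,q)+\ell(q,v)$ over all possible conflicts. For these pairs
$H(v,p)=H(q,v)=1$. Thus $\ell(v,p)$ and $\ell(q,v)$ are terms of $A_v$, and
each term of $A_v$ is used at most $3d$ times. Every possible conflict is wide,
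which accounts for the terms $\ell(p,q)$. \qed
\end{proof}

\subsection{Loss Bounds}

We next add up the variances within an insertion. Although there can be about
$\log n$ rounds, no logarithmic factor is lost, because a pair is wide in only a
bounded number of them. Let $T^v$ be the tournament $T$ when the insertion of
$v$ begins.

\begin{lemma}\label{lem:sum}
On every run, the conditional variances of the rounds that insert $v$ sum to at
most
\[
180(n-1)A_v+420\,\Lambda_f(T^v).
\]
\end{lemma}

\begin{proof}
A round removes at least $\max\{1,\lfloor N/5\rfloor\}$ items from the window.
This number is at least $d/2$ and at least $N/9$. Hence the values of $d$ sum
to at most $2(n-1)$, and each round multiplies $N$ by at most $8/9$.

Exchanges involve only items that have left the window. So two items still in
the window have the same order, and the same distance $\delta$, as when the
insertion began. If they form a wide pair, then $\delta<N\le5d\le5\delta$. Since
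$(9/8)^{14}>5$, this happens in at most $14$ rounds. Moreover $\ell(p,q)$ is
then a term of $\Lambda_f(T^v)$. Summing Lemma~\ref{lem:var} over the rounds
proves the claim. \qed
\end{proof}

We use Freedman's inequality \cite{Freedman} in the following form. Let $(M_t)$
be a martingale with $|M_t-M_{t-1}|\le B$, and let $Q_t$ be the sum of the
conditional variances of its first $t$ increments. Then for all $a,s>0$,
\begin{equation}\label{eq:freedman}
\Pr\bigl[\exists t:\ |M_t-M_0|\ge a,\ Q_t\le s\bigr]
\le2\exp\Bigl(-\frac{a^2}{2s+2Ba/3}\Bigr).
\end{equation}

\begin{proof}[of Theorem~\ref{th:main}]
The distribution of the output is unchanged if all pairs are rounded before the
first insertion. Consider the process that starts at $h$, rounds one pair per
step until it reaches $H$, and then performs one round per step until it
reaches $\sigma$. The number of steps is bounded, and we pad it to a fixed
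length with idle steps.

Rounding a pair preserves the expected ranks, and by Lemma~\ref{lem:mean} so
does a round. The rank vector is thus a martingale. By (\ref{eq:linear}), so is
the loss $M_t$ after $t$ steps, and $M_0=\Lambda$. This proves the first claim.

Rounding the pair $\{u,w\}$ changes the loss by at most $1$, with variance
\[
h(u,w)h(w,u)(f(u)-f(w))^2\le h(u,w)\ell(u,w)+h(w,u)\ell(w,u).
\]
So the rounding steps contribute at most $\Lambda$ to $Q_t$. For any later step
$t$, Lemma~\ref{lem:sum} gives
\begin{equation}\label{eq:Q}
Q_t\le\Lambda+180(n-1)\Lambda_f(H)+420\sum_v\Lambda_f(T^v).
\end{equation}
Here the sum is over the at most $n-1$ items whose first round is among the
first $t$ steps.

Each of $\Lambda_f(H)$ and $\Lambda_f(T^v)$ is the value of the martingale at a
bounded stopping time, and so has mean $\Lambda$. The variance of
$\Lambda_f(\sigma)$ is the expectation of the final $Q_t$. By (\ref{eq:Q}) it
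is at most $(1+600(n-1))\Lambda$, which proves the second claim.

Every loss on the right of (\ref{eq:Q}) is a value $M_i$ with $i<t$. Hence for
all $t\ge1$, including the rounding steps,
\[
Q_t\le600\,n\max_{i<t}M_i .
\]
Suppose that $|\Lambda_f(\sigma)-\Lambda|\ge a$. At the first time $t$ with
$|M_t-\Lambda|\ge a$, we then have $Q_t\le600n(\Lambda+a)$. Applying
(\ref{eq:freedman}) with $B=2n$ yields
\[
\Pr\bigl[|\Lambda_f(\sigma)-\Lambda|\ge a\bigr]
\le2\exp\Bigl(-\frac{a^2}{1200\,n\Lambda+1202\,na}\Bigr).
\]
For $a=35\sqrt{n\Lambda x}+1202nx$ we have $a^2\ge1225n\Lambda x+1202nax$, so
the right side is at most $2e^{-x}$. \qed
\end{proof}

\subsection{Regret Bounds}\label{sec:regret}

\begin{proof}[of Theorem~\ref{th:bip}]
For the first part, apply Theorem~\ref{th:main} with $f=\tau$ and divide by
$m(n-m)\ge mn/2$.

For the second part, let $f(u)=\E[\tau(u)\mid V]$. Let
$\mu(u,w)=\Pr[\tau(u)>\tau(w)\mid V]$ be the expected cost of placing $u$ ahead
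of $w$. Then $\mu(u,w)-\mu(w,u)=f(u)-f(w)$, and so
\[
\mu(u,w)=\min\{\mu(u,w),\mu(w,u)\}+\ell(u,w).
\]
The first term contributes the same amount to the loss of every preference
function. The second contributes $\Lambda_f(g)\ge0$, which vanishes for a
ranking sorted by $f$. That ranking therefore attains the minimum in the
definition of $R_V$, and $R_V(g)=\Lambda_f(g)/\binom n2$ for every $g$. It
remains to divide the bounds of Theorem~\ref{th:main} by
$\binom n2\ge n^2/4$. \qed
\end{proof}

The regrets in \cite{AM} also average over $V$. They compare with the best fixed
ranking, or the best fixed preference function, on a universe containing $V$.
The inequality $R_{rank}\le R_{class}$ proved there holds for \SI\ too. Indeed,
the two expected losses are equal, and the best ranking is no better than the
best preference function.

\subsection{Time Complexity}

\begin{theorem}\label{th:time}
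On every run, \SI\ makes at most $16\log_2k+9$ calls to $h$ when inserting an
item into a list of length $k\ge1$. In particular, it makes $O(n\log n)$ calls
in the worst case.
\end{theorem}

\begin{proof}
A long round makes at most five calls. It leaves a window of size
$N'\le N-\lfloor N/5\rfloor$, so $N'-4\le\frac45(N-4)$. Since a long round needs
$N-4\ge1$, there are at most $1+\log_{5/4}k$ of them. The short rounds together
involve at most four list items, and repeated calls can be answered from memory.
Finally, $5/\log_2(5/4)<16$. \qed
\end{proof}

If the list is stored in a balanced tree with subtree sizes, the remaining work
is $O(\log^2n)$ operations per insertion.

The algorithm also gives a worst-case version of the bound of \cite{AM} for
general weights, with no loss in the constant.

\begin{theorem}\label{th:hybrid}
There is a reduction that makes $O(n\log n)$ calls on every run and whose output
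$\pi$ satisfies
\[
\E[\Lambda_f(\pi)]=\Lambda_f(h)\qquad\text{and}\qquad
\E[L_\omega(\pi,\sigma^*)]\le2L_\omega(h,\sigma^*)
\]
for every grading $f$, ranking $\sigma^*$ and admissible weight $\omega$.
\end{theorem}

\begin{proof}
By linearity we may condition on $H$. Run QuickSort on $H$, with uniformly random
pivots, for $\lceil3\log_{3/2}n\rceil$ levels of recursion. Then order each
remaining subarray with \SI. The bound on calls follows from
Theorem~\ref{th:time}.

On any tournament, the expected position of an item under QuickSort equals its
rank in that tournament. This is the bipartite loss identity
\cite[Theorem~2]{AM} with one positive item; see also \cite[Lemma~4]{JQ}. By
Theorem~\ref{th:main}, finishing the subarrays with \SI\ instead of QuickSort
leaves the expected positions unchanged. The first identity now follows from
(\ref{eq:linear}).

For the inequality, put $c(u,w)=\sigma^*(w,u)\omega(\sigma^*(u),\sigma^*(w))$,
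and let $c(H)$ be the sum of $c$ over the arcs of $H$. Admissibility gives
$c(u,w)\le c(u,z)+c(z,w)$. To see this when $c(u,w)>0$, use the triangle
inequality if $z$ lies between $w$ and $u$ in $\sigma^*$, and monotonicity
otherwise.

We first recall the triangle argument of \cite{ACN,AM} for untruncated
QuickSort, keeping track of its slack. Let $t$ be a directed triangle of $H$.
Let $y_t$ be the probability that a specified vertex of $t$ is chosen as pivot
while all three share a subarray. This probability is the same for the three
vertices. An arc $e$ is reversed with probability $\sum_{t\ni e}y_t$. This is
at most $1-2/n$, because $e$ is respected when the first pivot is one of its
endpoints. Writing $\bar e$ for the reverse of $e$, the triangle inequality
gives $\sum_{e\in t}c(\bar e)\le2\sum_{e\in t}c(e)$. The expected cost of
QuickSort is therefore
\[
c(H)+\sum_ty_t\sum_{e\in t}\bigl(c(\bar e)-c(e)\bigr)
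\le c(H)+\sum_ec(e)\sum_{t\ni e}y_t\le\Bigl(2-\frac2n\Bigr)c(H).
\]

Now let $Y$ be the number of pairs that still share a subarray at the
truncation. In any triple, at most two vertices, taken as pivot, send the other
two to the same side. A pivot in an array of size $N$ thus leaves on average at
most $\frac2N\binom N3\le\frac23\binom N2$ pairs together. It follows that
$\E[Y]\le n^{-3}\binom n2\le1/n$.

Suppose that \SI\ places $u$ ahead of $w$ with positive probability in a given
subarray. We claim that the subarray contains a directed path from $u$ to $w$.
If not, declare positive exactly those of its items that can reach $w$ within
it, including $w$. Then $H$ has loss zero on the subarray while the output has
positive expected loss, contrary to Theorem~\ref{th:main}. The triangle
inequality along a simple path now gives $c(u,w)\le c(H)$.

The truncation therefore adds at most $Yc(H)$ to the cost of QuickSort, and the
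total expected cost is at most $2c(H)$. \qed
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Related Techniques}

By (\ref{eq:linear}), a reduction with factor $1$ rounds the rank vector $r_h$ to
a permutation without bias. Rounding a \emph{known} vector by small
mean-preserving exchanges is a standard way to obtain concentration, as in the
swap rounding of Chekuri, Vondr\'ak, and Zenklusen \cite{CVZ}. Here, computing
$r_h$ would take a quadratic number of calls. Identity (\ref{eq:key}) lets us
round it without ever learning it.

Exchanges at a rate inversely proportional to distance have been used to sort
totally ordered data by Olesker-Taylor \cite{OT}. Rule (\ref{eq:rule}) can be
read as a strategy in a hat guessing game \cite{BHKL}. Each block sees only the
probes of the other blocks, and either guesses its own value or passes. In our
strategy some block always guesses, and wrong guesses come in opposite,
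nonadjacent pairs.

\subsection{Many Ground Truths at Once}

The algorithm does not depend on $f$. Given $K$ gradings, for instance those of
$K$ users, take $x=\ln(2K/\eta)$ in Theorem~\ref{th:main}. With probability at
least $1-\eta$, a single output satisfies the bound for all of them. For fixed
$\eta$ and $K=e^{o(n)}$, each normalized loss is then within $o(1)$ of that of
$h$. This is consistent with the deterministic lower bound of \cite{AM}, in
which the ground truth is chosen after the ranking.

\subsection{Scope}

The concentration bounds cover bipartite and graded losses. We do not prove a
constant factor for \SI\ under general admissible weights. The reduction of
Theorem~\ref{th:hybrid} covers those weights, but it inherits the fluctuations of
QuickSort. Also, \SI\ always builds a full ranking, so it does not share the
$O(n+k\log k)$ bound of \cite{AM} for extracting the top $k$ items.

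\section{Lower Bounds}\label{sec:lower}

A reduction with any finite loss factor must reproduce a transitive $h$ exactly,
as one sees by declaring each prefix positive in turn. It therefore needs at
least $\log_2n!$ calls in the worst case, so Theorem~\ref{th:time} is optimal up
to a constant. We now turn to fluctuations, starting with QuickSort.

\begin{proposition}
For every $n=3m$ there are a tournament $h$ and a bipartite $\tau$ with
$\Lambda_\tau(h)=m^2$ on which the loss of QuickSort is $0$, $m^2$ or $2m^2$,
each with probability $1/3$.
\end{proposition}

\begin{proof}
Take groups $A,B,C$ of size $m$. Direct all arcs from $A$ to $B$, from $B$ to
$C$ and from $C$ to $A$, and orient the arcs within groups arbitrarily. Let $A$
be the positive class, so that $\Lambda_\tau(h)=m^2$.

If an array consists of two parts and all arcs between them point from the first
to the second, then QuickSort puts the first part ahead, by induction. A first
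pivot in $B$ sends $A$ to the left and $C$ to the right. It thus produces the
group order $A,B,C$, with loss $0$. In the same way, a first pivot in $A$
produces $C,A,B$, with loss $m^2$, and one in $C$ produces $B,C,A$, with loss
$2m^2$. \qed
\end{proof}

Since $\tau$ is fixed, regret and loss coincide in this example. The variance is
$\Theta(n^4)$, against $O(n^3)$ for \SI. The next theorem shows that no reduction
improves on the order of the bounds in Theorem~\ref{th:main}.

\begin{theorem}\label{th:lower}
Let $n$ be odd, let $1\le k\le n/2$, and let $h$ be a regular tournament. Every
$\tau$ with $k$ positive items has $\Lambda_\tau(h)=\Lambda:=k(n-k)/2$. Let
$\sigma$ be the output of any reduction, with any number of calls. Then each of
the following holds for some such $\tau$:
\begin{enumerate}
\item $\E[\Lambda_\tau(\sigma)]\ge\Lambda$;
\item $\E[(\Lambda_\tau(\sigma)-\Lambda)^2]\ge n\Lambda/6$;
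\item for any given integer $t$ with $1\le t\le k/8$,
\[
\Pr\Bigl[\Lambda_\tau(\sigma)\ge\Lambda+\tfrac1{16}\sqrt{n\Lambda t}\Bigr]
\ge e^{-6t}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If $S$ is the positive class, then
$\Lambda_\tau(g)=\sum_{u\in S}r_g(u)-k(k+1)/2$. All ranks under $h$ equal
$(n+1)/2$, which gives the value of $\Lambda$.

Choose $S$ uniformly among the sets of size $k$, independently of $\sigma$. It
suffices to prove the three bounds on average over $S$. Write $n=2m+1$. Whatever
$\sigma$ is, $X=\Lambda_\tau(\sigma)-\Lambda$ is distributed as the sum of a
uniformly random $k$-subset of $\{-m,\dots,m\}$. Its mean is zero and its
variance is $k(n-k)(n+1)/12$. This proves the first two claims.

Let $J$ be the set of $j\in\{1,\dots,m\}$ for which exactly one of $j,-j$ is in
the subset. Given $J$, we have $X=\sum_{j\in J}\varepsilon_jj$ with independent
uniform signs $\varepsilon_j$. Let $J'=\{j\in J:j>m/2\}$, whose elements are all
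at least $n/4$. Each $j$ belongs to $J$ with probability
\[
\frac{2k(n-k)}{n(n-1)}\ge\frac{k}{2m},
\]
so $\E|J'|\ge k/4$. Since $|J'|\le k$, we have $|J'|\ge k/8$ with probability at
least $1/8$.

Condition on such a $J$. Split it into $t$ groups, each containing at least
$\lfloor|J'|/t\rfloor\ge k/(16t)$ elements of $J'$. The signed sum $Z$ of a group
is symmetric, and it satisfies $\E[Z^2]\ge kn^2/(256t)$ and
$\E[Z^4]\le3\E[Z^2]^2$. The Paley--Zygmund inequality gives
$\Pr[Z^2\ge\E[Z^2]/2]\ge1/12$. Hence $Z\ge n\sqrt{k/(512t)}$ with probability at
least $1/24$. The groups are independent, so altogether
\[
\Pr\bigl[X\ge n\sqrt{kt/512}\bigr]\ge\tfrac18\,24^{-t}\ge e^{-6t}.
\]
The third claim follows because $n\Lambda\le kn^2/2$. \qed
\end{proof}

As $k$ varies, $\Lambda$ takes every order of magnitude from $n$ to $n^2$. The
third claim covers $t$ up to a constant times $\Lambda/n$. This is the range in
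which the square root term gives the order of the bound in
Theorem~\ref{th:main}. In terms of the regret $r=\Lambda/\binom n2$, the
unavoidable deviation is $\Omega(\sqrt{rt/n})$.

\section{Conclusion}

We gave an online reduction from bipartite ranking to classification that
preserves loss and regret exactly in expectation, has fluctuations of optimal
order, and always makes $O(n\log n)$ calls. It supplies the concentration
guarantee proposed in \cite{AM}, which QuickSort itself lacks. It remains open
whether one efficient reduction can combine this concentration with the factor
$2$ for all admissible weights.

\end{document}
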